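# Limits of Two-Timescale Pricing for Voltage Regulation with Discrete Loads and Coupled Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper examines the stochastic dual algorithm of Zhou, Liu, Dall'Anese, and Chen, in which discrete loads are randomly rounded once every $M$ iterations and fast devices re-optimize in between. We work with linearized power flow, diminishing stepsizes, and strongly convex quadratic costs that may couple a customer's load to its fast devices. For every $M\ge2$ and arbitrarily weak coupling, we construct a two-line feeder on which the multipliers almost surely fail to converge, contrary to the published convergence theorem. We also show that, on suitable radial feeders and with small stepsizes, the algorithm simulates with high probability any prescribed Lipschitz differential equation that has a trapping ball. Finally, we bound the distance from the stepsize-averaged set points to the relaxed optimum, and prove a worst-case lower bound for every nodal pricing policy. The ratio of the two bounds tends to one as $M$ grows and the coupling weakens.

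## I. Introduction

Prices allow a network operator to steer customer-owned devices without learning their costs. With continuous set points and convex costs, the usual price update ascends a concave dual function, and its convergence is well understood. Many household loads, however, are either on or off, and cannot be switched as often as an inverter.

Zhou, Liu, Dall'Anese, and Chen [1] proposed an algorithm for this setting. Once every $M$ iterations, each customer solves a relaxed problem and rounds its discrete loads without bias. In the other iterations, only its fast devices respond. For strongly convex costs and diminishing stepsizes, [1] states that the multipliers converge almost surely and that the relaxed optimum is attained on average. A voltage margin is then derived from the rounding variance. The later paper [2] treats constant stepsizes and online operation; we make no claim about the bounds proved there.

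However, the convergence proof in [1] assumes that the optimal multiplier also maximizes the dual function obtained by fixing the slow devices at their rounded values. This need not hold. A fast device that reacts nonlinearly to a rounded load has a biased response, even though the load does not.

In this paper we determine what can go wrong and what can be recovered, for quadratic costs that satisfy the assumptions of [1].

1. The stepsize-averaged set points approach the relaxed optimum up to an explicit error, which vanishes for separable costs (Theorem 1). In the worst case, no nodal pricing policy improves on this error, up to a factor that tends to one for large $M$ and weak coupling (Theorem 2).
2. One load and one inverter suffice for almost sure nonconvergence from every initial point. With $n$ such customers, the mean voltage repeatedly exceeds its limit by order $n$, while the rounding noise has order $\sqrt n$ (Theorem 3).
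3. Started at an optimal multiplier on a suitable radial feeder, the algorithm with small stepsizes simulates, with high probability, any Lipschitz differential equation with a trapping ball (Theorem 4). The real and reactive prices at one node carry all the communication between the laterals.

Error bounds for inexact subgradient methods are classical [3], and stepsize-induced bias in two-timescale schemes is studied in [4]. The bias here persists as the stepsize vanishes, and Theorem 2 is not tied to an update rule. Price adjustment in exchange economies can cycle [5], and by the Sonnenschein–Mantel–Debreu theorem its dynamics are nearly arbitrary [6]. Those results rest on income effects, which our customers do not have. Related universality theorems concern competing species [7], recurrent networks [8], and matrix games [9]. Our proofs use the mean-dynamics method [10], the escape argument of Pemantle [11] (see also [12]), and density arguments for ridge functions [13], [14].

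Section II describes the model, and Section III analyzes accuracy on average. Section IV presents the two constructions, and Section V concludes. All proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Network Model

The network has a substation, node 0, and $N$ other nodes. Voltage magnitudes depend on the real and reactive injections through
$$\hat v=Rp+Xq+v^0,$$
where $R$ and $X$ are symmetric. Our examples are radial. Each line has an impedance $(r,x)$ with positive entries, and $(R_{jl},X_{jl})$ is the total impedance shared by the paths from the substation to nodes $j$ and $l$ [15].

### B. Node and Device Model

Customer $i$ has the set point $z_i=(s_i,u_i)$. The scalar $s_i\in\{0,\Delta_i\}$ is the real power shed by a slow on/off load. The vector $u_i$ collects the adjustable powers of the fast devices and lies in a compact convex set $\mathcal U_i$. The net real and reactive injection is a linear function $D_iz_i\in\mathbb R^2$, and the relaxed feasible set is $\mathcal Z_i=[0,\Delta_i]\times\mathcal U_i$.

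Several customers may share a node. Merging them and adding their costs gives the one-customer-per-node form of [1].

**Assumption 1.** Each cost $C_i$ is quadratic, with positive definite Hessian
$$H_i=\begin{bmatrix}a_i&c_i^\top\\ c_i&B_i\end{bmatrix}.$$

The *coupling* of customer $i$ is $\rho_i=(c_i^\top B_i^{-1}c_i/a_i)^{1/2}\in[0,1)$. It does not depend on units, and it is zero exactly when the cost separates into a slow part and a fast part. Define
$$\rho=\max_i\rho_i,\qquad \Gamma=\frac1{16}\sum_i\rho_i^2a_i\Delta_i^2,\qquad \|z\|_H^2=\sum_iz_i^\top H_iz_i .$$

### C. Problem Formulation

Let $g(z)$ stack $\underline v-\hat v$ and $\hat v-\overline v$. The relaxed social-welfare problem is
$$\min\ \sum_iC_i(z_i)\quad\text{s.t.}\quad g(z)\le0,\quad z_i\in\mathcal Z_i .$$

**Assumption 2.** The relaxed problem is strictly feasible.

Write $z^*$ for its solution and $\mu^*$ for an optimal multiplier. A multiplier $\mu=(\underline\mu,\overline\mu)$ determines the signals $\alpha=R(\underline\mu-\overline\mu)$ and $\beta=X(\underline\mu-\overline\mu)$. Customer $i$ receives the pair $\pi_i\in\mathbb R^2$ of signals at its node. Thus
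$$\mu^\top\big(g(z)-g(z')\big)=-\sum_i\pi_i^\top D_i(z_i-z_i').\tag{1}$$

Let $u_i(s,\pi_i)$ minimize $C_i(z_i)-\pi_i^\top D_iz_i$ over $\mathcal U_i$ when $s_i=s$. The minimizer over all of $\mathcal Z_i$ is the *relaxed response* $(\theta_i,u_i(\theta_i,\pi_i))$.

The algorithm of [1] runs in periods $t=1,2,\dots$ of $M$ iterations each.

- In the first iteration of a period, customer $i$ computes its relaxed response and implements the fast part. Independently of the other customers, it sets $s_i=\Delta_i$ with probability $\theta_i/\Delta_i$, and $s_i=0$ otherwise.
- In the other $M-1$ iterations, it keeps this $s_i$ and implements $u_i(s_i,\pi_i)$ at the current signal.
- After every iteration, the operator replaces $\mu$ by $[\mu+(\eta_t/M)\,g(z)]_+$.

Throughout, the $\eta_t>0$ are deterministic, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. This includes the stepsize $1/t$ suggested in [1].

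We call a voltage limit *slack* if every set point satisfies it strictly. Its multiplier is zero after a deterministic time, so we omit such multipliers in the examples.

## III. Performance Analysis

### A. Mean Dynamics

Put $\gamma=1-1/M$. If the signals were frozen for one period, the expected mean set point of customer $i$ would be
$$\bar z_i(\mu)=\Big(\theta_i,\ (1-\gamma)\,u_i(\theta_i,\pi_i)+\gamma\,\mathbb E\,u_i(s_i,\pi_i)\Big).\tag{2}$$
Let $\bar g(\mu)=g(\bar z(\mu))$, and let $\mu_t$ be the multiplier at the start of period $t$. We measure time by the stepsizes:
$$\tau_t=\sum_{t'<t}\eta_{t'},\qquad \langle f_t\rangle_T=\frac{\sum_{t\le T}\eta_tf_t}{\sum_{t\le T}\eta_t}.$$
Let $\hat z_T$ be this average when $f_t$ is the mean of the $M$ set points implemented in period $t$.

**Lemma 1.** *Under Assumption 1, there are bounded martingale differences $\nu_t$ for which the following hold.*

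*(a) In each coordinate that is not projected during period $t$,*
$$\mu_{t+1}=\mu_t+\eta_t\big(\bar g(\mu_t)+\nu_t\big)+O(\eta_t^2).$$

*(b) Let $V\ge0$ have a Lipschitz gradient and satisfy $V([\mu]_+)\le V(\mu)$. Then almost surely*
$$\liminf_{T\to\infty}\big\langle\nabla V(\mu_t)^\top\bar g(\mu_t)\big\rangle_T\ge0 .$$

*(c) Almost surely, $\hat z_T-\langle\bar z(\mu_t)\rangle_T\to0$.*

### B. Accuracy on Average

**Theorem 1.** *Under Assumptions 1–2, on any network and from any initial multiplier, almost surely*
$$\limsup_{T\to\infty}\|\hat z_T-z^*\|_H^2\le\frac{\gamma}{1-\rho}\,\Gamma .$$

The set points are bounded, so the same bound holds for $\limsup_T\mathbb E\|\hat z_T-z^*\|_H^2$.

**Remark 1.** Optimality on average is therefore recovered when $M=1$. It is also recovered for separable quadratic costs, the kind used in the simulations of [1].

We next show that a better price update cannot remove the error. A *nodal pricing policy* is any rule that chooses one pair of signals per node at each iteration. It may be randomized, know all costs, and observe all past set points. Its signals need not come from multipliers. Customers respond as in Section II-C.

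**Theorem 2.** *Let $M\ge2$ and $\rho,\delta\in(0,1)$. There is a single-line instance satisfying Assumptions 1–2, with every $\rho_i=\rho$ and $\Gamma>0$, such that for every nodal pricing policy and every $T$,*
$$\mathbb E\|\hat z_T-z^*\|_H^2\ \ge\ \|\mathbb E\hat z_T-z^*\|_H^2\ \ge\ (1-\delta)(1-\rho^2)\,\gamma^2\,\Gamma .$$

As $M\to\infty$ and $\rho\to0$, the best achievable worst-case ratio of long-run squared error to $\Gamma$ thus tends to one, and the algorithm of [1] attains this limit. For $M=60$, the value used in [1], and $\rho=0.1$, the two bounds with $\delta\to0$ differ by less than 15%.

## IV. Scenarios on Radial Feeders

### A. Nonconvergence and Voltage Violation

Consider the feeder $0$–$1$–$2$ with line impedances $(1,1)$ and $(1,2)$. Place $n$ identical customers at node 2. Each has a load $s\in\{0,1\}$, an inverter with reactive power $q\in[-4,0]$, and the cost
$$C(s,q)=\tfrac a2s^2+4sq+\tfrac12q^2-(1+3K)s-(1+4K)q,\qquad a>16.\tag{3}$$
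The coupling is $4/\sqrt a$, which can be arbitrarily small.

The lower limits are slack. The upper limits equal the voltages obtained when every customer injects $z^\circ=(1/a,-3\gamma/a)$. This point is interior to $[0,1]\times[-4,0]$, so Assumptions 1–2 hold.

**Theorem 3.** *For every $M\ge2$ and $a>16$, there are $K,\delta>0$ such that the following hold almost surely on this feeder, for every $n\ge1$, every initial multiplier, and all stepsizes as in Section II-C.*

*(i) The sequence $\mu_t$ does not converge.*

*(ii) The mean voltage exceeds an upper limit by more than $\delta n$ for a stepsize-weighted fraction of time at least $\delta$:*
$$\liminf_{T\to\infty}\big\langle\mathbf 1\{\max_j\bar g_j(\mu_t)>\delta n\}\big\rangle_T\ge\delta .$$

Part (i) is a counterexample to [1, Theorem 3]. On this feeder, the variance bound of [1, Proposition 1] is at most $5n/4$, so the robust design of [1] uses a margin of order $\sqrt n$. The realized mean of $g$ over a period differs from $\bar g(\mu_t)$ by $O(\eta_t)$ plus a noise of variance $O(n)$. By part (ii), the margin must instead have order $n$.

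### B. Arbitrary Price Dynamics

The next construction uses customers whose relaxed response is negligible and whose mean response is a rectified linear function of the signal. Let $\mathbf e_1,\mathbf e_2$ be the real and reactive unit vectors.

**Lemma 2.** *Let $M\ge2$, $\rho\in(0,1)$, $P>0$, $b_0\in\mathbb R$, and $b\in\mathbb R^2$. Let $o$ be a multiple of $\mathbf e_1$ or $\mathbf e_2$ with $0<|o|<\gamma\rho^2/(16P)$. There is a sequence of customers satisfying Assumption 1, each with one load, two fast devices, and coupling below $\rho$, such that uniformly for $|\pi|\le P$:*

- *the net injection of the relaxed response tends to zero;*
- *the net injection of the mean response (2) tends to $o\,(b_0+b^\top\pi)_+$.*

*In the relaxed response, one fast device lies in the interior of its region.*

Let $\mu(\tau)$ be the piecewise linear curve with $\mu(\tau_t)=\mu_t$.

**Theorem 4.** *Let $F:\mathbb R^m\to\mathbb R^m$ be Lipschitz, with $\xi^\top F(\xi)<0$ for $|\xi|=1$, and let $\Phi_\tau$ be the flow of $\dot\xi=F(\xi)$. Fix $M\ge2$, $\rho\in(0,1)$, $L,\delta>0$, a point $\xi^0$ in the unit ball, and a nonempty open interval $I\subset(0,\infty)$.*

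*There is a radial instance satisfying Assumptions 1–2, with all couplings below $\rho$ and all ratios $x/r$ in $I$, together with an optimal multiplier $\mu^*$, an affine map $\Pi$ with $\Pi\mu^*=\xi^0$, and a constant $C$, such that the following holds. If $\mu_1=\mu^*$, then with probability at least $1-C\sum_t\eta_t^2$ the curve $\xi(\tau)=\Pi\mu(\tau)$ satisfies*
$$\big|\xi(lL+\tau)-\Phi_\tau(\xi(lL))\big|\le\delta\quad\text{for all }\tau\in[0,L]\text{ and all integers }l\ge0.\tag{4}$$

For example, $F$ can be the Lorenz system after an affine change of variables. We do not bound the number of customers, and their device ratings are not meant to be realistic.

**Remark 2.** Unequal ratios $x/r$ are essential to this mechanism. If $X=\kappa R$, the voltages depend on the mean injection $(\bar p_i,\bar q_i)$ only through $\bar p_i+\kappa\bar q_i$, which is a function of the scalar signal $\alpha_i$. Then $\bar g$ is the gradient of $\mu^\top g(0)-\sum_i\int_0^{\alpha_i}(\bar p_i+\kappa\bar q_i)\,d\alpha$, and $\dot\mu=\bar g(\mu)$ has no cycles.

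## V. Conclusion

We have shown that arbitrarily weak coupling between discrete loads and fast devices can prevent the two-timescale dual algorithm from converging, and can make it simulate general dynamics on radial feeders. For quadratic costs, the algorithm keeps an explicit accuracy guarantee on average. This guarantee is asymptotically the best that nodal pricing can provide in the worst case. The exact constant for small $M$ or strong coupling remains open.

## References

[1] X. Zhou, Z. Liu, E. Dall'Anese, and L. Chen, "Stochastic dual algorithm for voltage regulation in distribution networks with discrete loads," *IEEE SmartGridComm*, 2017, arXiv:1708.03613.

[2] X. Zhou, E. Dall'Anese, and L. Chen, "Online stochastic optimization of networked distributed energy resources," *IEEE Trans. Autom. Control*, 2020, arXiv:1711.09953.

[3] A. Nedić and D. P. Bertsekas, "The effect of deterministic noise in subgradient methods," *Math. Program.*, vol. 125, 2010.

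[4] D. R. Lamouri, D. Baudry, and N. Gast, "The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes," arXiv:2609.20409, 2026.

[5] H. Scarf, "Some examples of global instability of the competitive equilibrium," *Int. Econ. Rev.*, vol. 1, 1960.

[6] G. Debreu, "Excess demand functions," *J. Math. Econ.*, vol. 1, 1974.

[7] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, vol. 3, 1976.

[8] K. Funahashi and Y. Nakamura, "Approximation of dynamical systems by continuous time recurrent neural networks," *Neural Networks*, vol. 6, 1993.

[9] G. P. Andrade, R. Frongillo, and G. Piliouras, "Learning in matrix games can be arbitrarily complex," *COLT*, 2021.

[10] M. Benaïm, "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, 1999.

[11] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

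[12] O. Brandière and M. Duflo, "Les algorithmes stochastiques contournent-ils les pièges?" *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 32, 1996.

[13] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Syst.*, vol. 2, 1989.

[14] V. Ya. Lin and A. Pinkus, "Fundamentality of ridge functions," *J. Approx. Theory*, vol. 75, 1993.

[15] M. Farivar, L. Chen, and S. Low, "Equilibrium and dynamics of local voltage control in distribution systems," *IEEE CDC*, 2013.

## Appendix

### A. Proof of Lemma 1

Since $g$ is bounded, the multipliers move by $O(\eta_t)$ during period $t$. By strong convexity, the responses are Lipschitz in the signals. The mean set point over the period is therefore $\tilde z_t+O(\eta_t)$, where $\tilde z_t$ uses the same rounded loads with the signals frozen at $\mu_t$.

Given the history $\mathcal F_t$ before period $t$, the mean of $\tilde z_t$ is $\bar z(\mu_t)$. As $g$ is affine, (a) holds with $\nu_t=g(\tilde z_t)-\bar g(\mu_t)$. The martingale $\sum\eta_t(\tilde z_t-\bar z(\mu_t))$ is bounded in $L^2$ and so converges. This gives (c).

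For (b), apply $V([\mu+\varepsilon g]_+)\le V(\mu)+\varepsilon\nabla V(\mu)^\top g+O(\varepsilon^2)$ to each iteration of the period. We obtain
$$V(\mu_{t+1})\le V(\mu_t)+\eta_t\nabla V(\mu_t)^\top\bar g(\mu_t)+e_t,$$
where
$$e_t=\eta_t\nabla V(\mu_t)^\top\nu_t+O\big(\eta_t^2(1+|\nabla V(\mu_t)|)\big).$$
Deterministically, $|\nabla V(\mu_t)|=O(1+\tau_t)$. Hence $\sum e_t/(1+\tau_t)$ converges almost surely, and Kronecker's lemma gives $\sum_{t\le T}e_t=o(\tau_T)$. Summing the inequality and using $V\ge0$ proves (b). ∎

### B. Proof of Theorem 1

Fix a customer and omit its index on $a,c,s,u$. A linear change of $u$ makes $B$ the identity, so that $|c|^2=\rho_i^2a$. Up to a constant, the customer minimizes
$$\tfrac a2s^2+s\,c^\top u+\tfrac12|u|^2-\lambda_ss-\lambda_u^\top u,$$
where $(\lambda_s,\lambda_u)$ combines the payment with the linear part of the cost. Thus $u(s)=\operatorname{Proj}_{\mathcal U}(\lambda_u-cs)$. Stars denote values in the relaxed response to $\mu^*$.

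Let $\tilde s$ equal $\theta$ with probability $1-\gamma$, and the rounded load with probability $\gamma$. Put $\tilde u=u(\tilde s)$ and $\bar u=\mathbb E\tilde u$. Then $\bar z_i=(\theta,\bar u)$, and
$$\mathbb E\tilde s=\theta,\qquad\operatorname{Var}\tilde s\le\gamma\Delta_i^2/4,\qquad\mathbb E|\tilde s-\theta|\le\gamma\Delta_i/2 .$$
Write $d=\theta-s^*$, $E_i=\|\bar z_i-z_i^*\|_{H_i}^2$, and $\Gamma_i=|c|^2\Delta_i^2/16$.

Adding the optimality conditions for $\theta$ and $s^*$ gives
$$(\lambda_s-\lambda_s^*)\,d\ge ad^2+d\,c^\top(u(\theta)-u^*).\tag{5}$$
Projections are firmly nonexpansive, so
$$(\lambda_u-\lambda_u^*)^\top(\tilde u-u^*)\ge|\tilde u-u^*|^2+(\tilde s-s^*)\,c^\top(\tilde u-u^*).$$
The expectation of the right side is
$$|\bar u-u^*|^2+d\,c^\top(\bar u-u^*)+\mathbb E\big[|\tilde u-\bar u|^2+(\tilde s-\theta)c^\top(\tilde u-\bar u)\big].$$
Completing the square shows that the last term is at least $-|c|^2\operatorname{Var}(\tilde s)/4\ge-\gamma\Gamma_i$. Adding (5), we get
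$$(\pi_i-\pi_i^*)^\top D_i(\bar z_i-z_i^*)\ge E_i-\gamma\Gamma_i-d\,c^\top(\bar u-u(\theta)).\tag{6}$$

We now bound the last term of (6). The reflection $2\operatorname{Proj}_{\mathcal U}-\mathrm{Id}$ is nonexpansive, so $s\mapsto u(s)+cs/2$ is $(|c|/2)$-Lipschitz. Hence
$$|\bar u-u(\theta)|\le\gamma|c|\Delta_i/4\le\sqrt{\gamma\Gamma_i}.$$
Also $E_i\ge(a-|c|^2)d^2$, which gives $|d||c|\le\rho\sqrt{E_i/(1-\rho)}$. Therefore
$$|d\,c^\top(\bar u-u(\theta))|\le\frac\rho2\Big(E_i+\frac{\gamma\Gamma_i}{1-\rho}\Big),$$
and the right side of (6) is at least $(1-\rho/2)\big(E_i-\gamma\Gamma_i/(1-\rho)\big)$.

Sum over the customers. By (1) and $(\mu-\mu^*)^\top g(z^*)\le0$,
$$(\mu-\mu^*)^\top\bar g(\mu)\le-\Big(1-\frac\rho2\Big)\Big(\|\bar z(\mu)-z^*\|_H^2-\frac{\gamma\Gamma}{1-\rho}\Big).$$
Lemma 1(b) with $V=\frac12|\mu-\mu^*|^2$ now gives
$$\limsup_T\big\langle\|\bar z(\mu_t)-z^*\|_H^2\big\rangle_T\le\frac{\gamma\Gamma}{1-\rho}.$$
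Jensen's inequality and Lemma 1(c) finish the proof. ∎

### C. Proof of Theorem 2

Use one line with $r=x=1$ and an even number $n$ of customers. Half have type $\sigma=1$ and half have type $\sigma=-1$. Each has a load $s\in\{0,1\}$, two reactive powers $q\in[-2,0]$ and $q'\in[-1/\epsilon,1/\epsilon]$, and the cost
$$\tfrac12(s-\tfrac12)^2+\sigma\rho(s-\tfrac12)q+\tfrac12q^2+\tfrac\epsilon2q'^2-(s+q+q').$$
The lower limit is slack and the upper limit is $v^0+n/2$. The multiplier 1 certifies that $z_i^*=(\frac12,0,0)$ for all $i$. Assumptions 1–2 hold, and $\Gamma=n\rho^2/16$.

For an arbitrary signal $\pi$, put $y=\pi+(1,1)$. Let $[\cdot]_l^h$ denote projection onto $[l,h]$. The responses satisfy
$$q=\big[y_2-\sigma\rho(s-\tfrac12)\big]_{-2}^0,\qquad\epsilon q'=[y_2]_{-1}^1,$$
where $s$ is the relaxed value in the first iteration of a period and the rounded value afterwards. Checking the cases $y_2<-1$, $|y_2|\le1$, and $y_2>1$ shows that
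$$[y_2-h]_{-2}^0\le\epsilon q'-h\qquad(0\le h\le1).\tag{7}$$
Let $Q$ be the average of $q$ over the customers.

*First iteration.* The relaxed loads satisfy $\theta_\sigma=[\frac12+y_1-\sigma\rho q_\sigma]_0^1$ with $q_\sigma\le0$. Hence $\theta_1\ge\theta_{-1}$, and some type has $\sigma(\theta_\sigma-\frac12)\ge0$. By (7) with $h=0$, that type has $q\le\epsilon q'$. The other type has $q\le0$. Thus $Q\le\epsilon q'/2$.

*Other iterations.* Let $\phi$ be the fraction of customers whose rounded load has $\sigma(s-\frac12)=\frac12$. Given the signal in the first iteration, $\phi$ has mean $(\theta_1+1-\theta_{-1})/2\ge\frac12$ and variance at most $1/(4n)$. So $\mathbb E(\frac12-\phi)_+\le1/(4\sqrt n)$. Whatever signals follow, (7) gives
$$Q\le\phi\,[y_2-\rho/2]_{-2}^0\le\tfrac12(\epsilon q'-\rho/2)+2(\tfrac12-\phi)_+ .$$

Let $\hat Q$ and $\hat Q'$ be the averages over customers of the $q$ and $q'$ coordinates of $\mathbb E\hat z_T$. The two cases yield
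$$\frac\epsilon2\hat Q'-\hat Q\ge\frac{\gamma\rho}4-\frac1{2\sqrt n}.$$
Minimizing over the load coordinates, and then applying the Jensen and Cauchy–Schwarz inequalities, gives
$$\frac1n\|\mathbb E\hat z_T-z^*\|_H^2\ge(1-\rho^2)\big(\hat Q^2+\epsilon\hat Q'^2\big)\ge\frac{1-\rho^2}{1+\epsilon/4}\Big(\frac\epsilon2\hat Q'-\hat Q\Big)^2 .$$
Taking $n$ large and $\epsilon$ small proves the second inequality of the theorem. The first is Jensen's inequality. ∎

### D. Proof of Theorem 3

Here $\mu\in\mathbb R^2_+$ holds the two upper-limit multipliers. Put
$$A=\begin{bmatrix}1&1\\2&3\end{bmatrix},\quad\mu^\circ=(K,K),\quad y^\circ=(1,1),\quad y=y^\circ-A^\top(\mu-\mu^\circ).$$
By (3), each customer minimizes $\frac a2s^2+4sq+\frac12q^2-y_1s-y_2q$, so $q(s)=[y_2-4s]_{-4}^0$. Its mean response $\bar z=(\theta,\bar q)$ depends only on $y$. We have $\bar g=nf$, where $f=A(\bar z-z^\circ)$.

*1) There is exactly one rest point.* Call $\mu\ge0$ a rest point if $f(\mu)\le0$ and $\mu^\top f(\mu)=0$.

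We have $\theta=1$ for $y_1\ge a$ and $\theta=0$ for $y_1\le-16$. Likewise, $\bar q=0$ for $y_2\ge4$ and $\bar q=-4$ for $y_2\le-4$. Since $z^\circ$ is interior,
$$-(\mu-\mu^\circ)^\top f=(y-y^\circ)^\top(\bar z-z^\circ)\ge c_0|\mu-\mu^\circ|-C_0,\tag{8}$$
with $c_0,C_0>0$ independent of $K$. At a rest point the left side is nonpositive. Fix $K>C_0/c_0$. Then every rest point has $\mu>0$, and hence $\bar z=z^\circ$.

In particular $\theta=1/a$, so
$$\bar q=(1-\gamma)\big[y_2-\tfrac4a\big]_{-4}^0+\gamma\big(1-\tfrac1a\big)[y_2]_{-4}^0+\tfrac\gamma a[y_2-4]_{-4}^0 .$$
This expression is nondecreasing in $y_2$, and near $y_2=1$ it equals $\gamma(y_2-4)/a$. Thus $\bar q=-3\gamma/a$ forces $y_2=1$. The relaxed reactive power is then zero, and stationarity in $s$ gives $y_1=a\theta=1$. So $\mu^\circ$ is the only rest point.

*2) The rest point repels.* Near $y^\circ$ we have $\bar z=(y_1/a,\ \gamma y_1(y_2-4)/a)$. The Jacobian of $f$ at $\mu^\circ$ is therefore
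$$-\frac1aA\begin{bmatrix}1&0\\-3\gamma&\gamma\end{bmatrix}A^\top .$$
Its trace is $(11\gamma-5)/a>0$ and its determinant is $\gamma/a^2>0$. Both eigenvalues have positive real part.

By Lyapunov's theorem, there are an inner product $(\cdot,\cdot)$ with norm $\|\cdot\|$, and constants $c,r>0$ independent of $n$, such that
$$(w,f(\mu^\circ+w))\ge c\|w\|^2\quad\text{and}\quad\mu^\circ+w>0\qquad\text{for }\|w\|\le3r .$$
Put $w_t=\mu_t-\mu^\circ$ and $Y_t=\|w_t\|$. For large $t$ with $Y_t\le2r$, Lemma 1(a) gives
$$Y_{t+1}^2\ge Y_t^2+2c\eta_tY_t^2+2\eta_t(w_t,\nu_t)-C\eta_t^2,\tag{9}$$
$$Y_{t+1}\ge Y_t+\eta_t(w_t/Y_t,\nu_t)-C\eta_t^2,\tag{10}$$
where $0/0=0$. In Steps 2 and 3, the generic constant $C$ may depend on $n$.

The last two terms of (9), summed over the times with $Y_t\le2r$, converge almost surely. If eventually $Y_t\le2r$, then $Y_t^2$ converges and $\sum\eta_tY_t^2<\infty$, so $Y_t\to0$. Otherwise, every late visit to this ball starts at distance $2r-o(1)$ and loses only $o(1)$. Hence almost surely either $Y_t\to0$ or $\liminf Y_t\ge2r$.

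*3) The first alternative has probability zero.* We follow the two-stage argument of [11]. Near $\mu^\circ$, the total real injection has variance bounded away from zero. Since $A$ is invertible, so does $\nu_t$. By Lemma 1(a), there is $c_1>0$ such that
$$\mathbb E[Y_{t+1}^2-Y_t^2\mid\mathcal F_t]\ge c_1\eta_t^2$$
whenever $t$ is large and $Y_t$ is small.

Fix a large $t$. Put $\sigma^2=\sum_{l\ge t}\eta_l^2$ and $\kappa^2=c_1/2$. Let $t'$ be the first $l\ge t$ with $Y_l\ge\kappa\sigma$, and let $p=\mathbb P(t'<\infty\mid\mathcal F_t)$. If $t'=t$, then $p=1$. Otherwise, since every step is at most $C\sigma$, optional stopping gives
$$c_1\sigma^2(1-p)\le\kappa^2\sigma^2+C\sigma^2p .$$
So $p$ is bounded below by a positive constant.

Given $\mathcal F_{t'}$ with $t'<\infty$, the sum $W=\sum_{l\ge t'}\eta_l(w_l/Y_l,\nu_l)$ has mean zero and variance at most $C\sigma^2$. By Cantelli's inequality, $W\ge-\kappa\sigma/2$ with probability at least $\kappa^2/(\kappa^2+4C)$.

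Let $\mathcal E_t$ be the event that $Y_l\le2r$ for all $l\ge t$ and $Y_l\to0$. On $\mathcal E_t\cap\{t'<\infty\}$, summing (10) gives
$$W\le-\kappa\sigma+C\sigma^2<-\kappa\sigma/2 .$$
Thus $\mathbb P(\mathcal E_t\mid\mathcal F_t)\le1-c_2$ for a constant $c_2>0$ and all large $t$.

The events $\mathcal E_t$ increase with $t$. For any fixed $t_0$, the same bound therefore holds for $\mathbb P(\mathcal E_{t_0}\mid\mathcal F_t)$, and Lévy's zero–one law gives $\mathbb P(\mathcal E_{t_0})=0$. Consequently $\liminf Y_t\ge2r$ almost surely.

*4) Conclusion.* Apply Lemma 1(b) to $V=\frac12|\mu-\mu'|^2$ for all rational $\mu'\ge0$. Almost surely, if $\mu_t$ has a limit $\mu_\infty$, then $(\mu_\infty-\mu')^\top f(\mu_\infty)\ge0$ for all $\mu'\ge0$. This makes $\mu_\infty$ a rest point, contradicting Steps 1 and 3. Part (i) follows.

For (ii), take $V=\sqrt{1+|\mu|^2}$ and $\psi=\nabla V^\top f=\mu^\top f/V$. Then $|\psi|\le C_1$, with $C_1$ independent of $n$. There is $\delta_1>0$, also independent of $n$, such that for $\mu\ge0$,
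$$\|\mu-\mu^\circ\|\ge r\ \text{ and }\ \max_jf_j(\mu)\le\delta_1\quad\Longrightarrow\quad\psi(\mu)\le-\delta_1 .$$
For large $|\mu|$ this follows from (8). On a bounded set, failure for every $\delta_1$ would give a limit point other than $\mu^\circ$ with $f\le0$ and $\mu^\top f\ge0$. That would be a second rest point.

By Step 3, eventually
$$\psi(\mu_t)\le-\delta_1+(C_1+\delta_1)\,\mathbf 1\{\max_jf_j(\mu_t)>\delta_1\}.$$
Lemma 1(b) now gives (ii) with $\delta=\min\{\delta_1,\ \delta_1/(C_1+\delta_1)\}$. ∎

### E. Proof of Lemma 2

Let $A$ be large, $b'=b-\mathbf e_1$, and $W=A|o|/\gamma$. The customer has three devices:

- a load $s\in\{0,1\}$;
- a fast device injecting $u\in[-|b'|-1,|b'|+1]^2$;
- a fast device injecting $h\,o/|o|$, with $h\in[0,W]$.

Its cost is
$$\frac A2s^2-b_0s+\frac{\sqrt A}2|u-b's|^2+\frac P{2W}h^2+2P(1-2s)h .$$
The squared coupling is
$$\frac{\sqrt A|b'|^2+16PW}{A+\sqrt A|b'|^2}\ \longrightarrow\ \frac{16P|o|}\gamma<\rho^2 ,$$
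so the Hessian is positive definite for large $A$.

Given $s$ and $|\pi|\le P$, the optimal $u$ is the interior point $b's+\pi/\sqrt A$. The derivative of the objective in $h$ is
$$Ph/W+2P(1-2s)-\pi^\top o/|o| .$$
Hence the optimal $h$ is $0$ when $s\le\frac14$, and $W$ when $s=1$.

With the optimal $u$ and $h=0$, the derivative in $s$ is $As-b_0-b^\top\pi$. So for large $A$ the relaxed response has $\theta=(b_0+b^\top\pi)_+/A\le\frac14$. Its net injection is $b\theta+\pi/\sqrt A$, which tends to zero. The mean response adds exactly $\gamma\theta W\,o/|o|=o\,(b_0+b^\top\pi)_+$. ∎

### F. Proof of Theorem 4

*1) The feeder.* Take a trunk $0$–$1$–$2$ whose two lines have different ratios in $I$. The impedances $\zeta_1,\zeta_2\in\mathbb R^2$ from the substation to nodes 1 and 2 are linearly independent.

Attach $m$ paths, the laterals, to node 2. The impedance from node 2 to each lateral node will lie on the arc
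$$\mathcal A=\{(r,\ \kappa(\exp r-1)):0<r\le r_0\},\qquad[\kappa,\ \kappa\exp r_0]\subset I .$$
Every line then has its ratio in $I$. No nonzero polynomial in two variables vanishes on $\mathcal A$.

All limits are slack except the upper limits at nodes 1 and 2 and at the ends of the laterals. Call their multipliers $\lambda_1,\lambda_2,\sigma_1,\dots,\sigma_m$, and put
$$S=\lambda_2+\sum_j\sigma_j,\qquad w_j=(\lambda_1,S,\sigma_j).$$
Let $Z_\zeta$ be the $3\times2$ matrix with rows $\zeta_1,\zeta_2,\zeta$. A customer at position $\zeta$ on lateral $j$ receives the signal $-Z_\zeta^\top w_j$.

Let $\Omega_j(w_j)\in\mathbb R^3$ be the sum, over the customers on lateral $j$, of $Z_\zeta$ times their mean injections. If the monitored limits equal $v^0$, the equation $\dot\mu=\bar g(\mu)$ reads
$$\dot\lambda_1=\sum_l\Omega_l^1,\qquad\dot\lambda_2=\sum_l\Omega_l^2,\qquad\dot\sigma_j=\sum_l\Omega_l^2+\Omega_j^3 .$$

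Use the invertible coordinates $y=(\lambda_1,S)$ and $\xi_j=\sigma_j-S/(m+1)$, with an origin to be chosen below. Then $w_j$ and $(y,\xi_j)$ determine each other, and
$$\dot y=\sum_jY_j(y,\xi_j),\qquad\dot\xi=\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}{m+1}\Big)\big(\Xi_j(y,\xi_j)\big)_{j\le m}.\tag{11}$$
Here $Y_j=(\Omega_j^1,\ (m+1)\Omega_j^2+\Omega_j^3)$ and $\Xi_j=\Omega_j^3$. The matrix in (11) and the map $\Omega_j\mapsto(Y_j,\Xi_j)$ are both invertible. We let $\Pi$ be the coordinate $\xi$.

*2) Each $\Omega_j$ can be prescribed approximately.* We claim that, on any compact subset of $\mathbb R^3$, the functions
$$w\mapsto Z_\zeta o\,\big(b_0-(Z_\zeta b)^\top w\big)_+\qquad(\zeta\in\mathcal A;\ b,o\in\mathbb R^2;\ b_0\in\mathbb R)$$
span a dense subspace of the continuous $\mathbb R^3$-valued functions.

By the Hahn–Banach theorem, it suffices to show that a vector measure $\mathfrak m$ annihilating them is zero. Rectified linear functions span a dense subspace of the continuous functions on an interval. So for every integer $k\ge0$,
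$$\int\big((Z_\zeta b)^\top w\big)^k\,(Z_\zeta o)^\top d\mathfrak m(w)=0 .$$
The left side is a polynomial in $\zeta$. It vanishes on $\mathcal A$, and hence on $\mathbb R^2$.

Any two vectors in $\mathbb R^3$ whose projections onto the first two coordinates are independent can be written as $Z_\zeta b$ and $Z_\zeta o$ for some $\zeta,b,o\in\mathbb R^2$. Such pairs are dense, and powers of linear forms span the polynomials. All moments of $\mathfrak m$ therefore vanish, which proves the claim.

Split each $o$ into small multiples of $\mathbf e_1$ and $\mathbf e_2$, and apply Lemma 2. It follows that finitely many customers approximate any continuous field of the form (11) uniformly on a compact set. Their relaxed injections can be made arbitrarily small in total.

*3) A field of the form (11) that follows $F$.* The flow $\Phi$ preserves the unit ball, and $\Phi_L$ maps it into its interior. Decrease $\delta$ so that $\delta\le\frac12$ and $|\Phi_L(\xi)|\le1-\delta$ for $|\xi|\le1$.

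By the Stone–Weierstrass theorem, $F$ is approximated arbitrarily well on $|\xi|\le2$ by finite sums
$$\tilde F(\xi)=\sum_kh_k(d_k^\top\xi),$$
where $|d_k|\le1$ and each $h_k:\mathbb R\to\mathbb R^m$ is a sinusoid. Choose disjoint closed arcs of the circle, one for each $k$. Let $\chi_k(\phi)$ be smooth, supported on arc $k$, and of mean 1 over the circle. Let $d(\phi)$ be smooth, equal to $d_k$ on arc $k$, and of norm at most 1. Put
$$\Psi(\phi,\cdot)=\sum_k\chi_k(\phi)h_k(\cdot).$$

Write $y=\varrho(\cos\phi,\sin\phi)$ and $e=\varrho-4-d(\phi)^\top\xi$. Define the field $G$ by
$$\dot\phi=\omega,\qquad\dot\varrho=\omega\,d'(\phi)^\top\xi-\omega e,\qquad\dot\xi=\Psi(\phi,\varrho-4).$$
The angle of $y$ is a clock, and its radius broadcasts the numbers $d_k^\top\xi$ in turn. For fixed $y$, the velocity $\dot y$ is affine in $\xi$, while $\dot\xi$ depends only on $y$. So $G$ has the form (11).

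Define the compact sets
$$\mathcal K=\{|\xi|\le1,\ |e|\le\tfrac12\},\qquad\mathcal K'=\{|\xi|\le2,\ |e|\le1\}.$$
On $\mathcal K'$ we have $\varrho\ge1$, so $G$ is Lipschitz there. Choose the origin of the coordinates so that all monitored multipliers are at least 1 on $\mathcal K'$.

Consider a solution of $G$ that starts in $\mathcal K$. The function $\Psi$ is bounded and Lipschitz, independently of $\omega$. Since $\dot e=-\omega e-d^\top\Psi$,
$$|e(\tau)|\le\tfrac12\exp(-\omega\tau)+O(1/\omega).$$
Moreover,
$$\dot\xi=\sum_k\chi_k(\phi)h_k(d_k^\top\xi)+O(|e|).$$
Each $\chi_k-1$ has a bounded antiderivative, and $\dot\xi$ is bounded. Integration by parts gives
$$\xi(\tau)=\xi(0)+\int_0^\tau\tilde F(\xi)\,d\tau'+O(1/\omega)\qquad(0\le\tau\le L).$$

Choose $\tilde F$ close enough to $F$, and then $\omega$ large. By Gronwall's inequality, every solution from $\mathcal K$ then has three properties on $[0,L]$:

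- $|\xi(\tau)-\Phi_\tau(\xi(0))|\le\delta/2$;
- it stays in $\{|\xi|\le\frac54,\ |e|\le\frac34\}$;
- it ends in $\{|\xi|\le1-\frac\delta2,\ |e|\le\frac14\}$.

These properties leave room for perturbation. By Gronwall's inequality again, there is $\delta'>0$ with the following property. Suppose a continuous curve starts in $\mathcal K$ and satisfies
$$\Big|\mu(\tau)-\mu(0)-\int_0^\tau G(\mu)\,d\tau'\Big|\le\delta'\tag{12}$$
for $\tau\le L$, as long as it has not left $\mathcal K'$. Then it stays in $\mathcal K'$, its coordinate $\xi$ is within $\delta$ of $\Phi_\tau(\xi(0))$, and $\mu(L)\in\mathcal K$.

*4) The instance and the iterates.* Pick $\mu^*\in\mathcal K$ with $\Pi\mu^*=\xi^0$. Use Step 2 to choose customers whose field approximates $G$ on $\mathcal K'$. Set the monitored limits equal to the voltages of the relaxed response to $\mu^*$. These limits are arbitrarily close to $v^0$, so we can arrange that
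$$|\bar g-G|\le\delta'/(2L)\quad\text{on }\mathcal K' .$$

The Karush–Kuhn–Tucker conditions show that $\mu^*$ is optimal. Slightly reducing the real power of one interior fast device lowers all voltages, so Assumption 2 holds.

Let $\Sigma=\sum_t\eta_t^2$. By enlarging $C$, we may assume that $\Sigma$ is small. Then no monitored multiplier is projected in a period that starts in $\mathcal K'$, and the other multipliers remain zero. By Lemma 1(a), until the iterates leave $\mathcal K'$, the error (12) on any window of length $L$ is at most
$$\frac{\delta'}2+2\sup_T\Big|\sum_{t\le T}\eta_t\nu_t\Big|+O(\sqrt\Sigma).$$
By Doob's maximal inequality, this is at most $\delta'$ with probability at least $1-C\Sigma$. On that event, induction over the windows $[lL,(l+1)L]$ gives $\mu(lL)\in\mathcal K$ and (4) for every $l$. ∎
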